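# A Short Proof of Noisy Support Recovery by Orthogonal Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geng, Chen, and Ge proved that Orthogonal Least Squares (OLS) finds the support of a $K$-sparse signal $x$ from $y=\Phi x+e$ when $\Phi$ has unit columns, $\delta_{K+1}<1/\sqrt{K+1}$, and the nonzero entries of $x$ exceed an explicit multiple of the noise level. We give a short, self-contained proof with the same constants and the same stopping rule. The main observation is that, at each iteration, the column chosen by OLS maximizes a certain seminorm. The triangle inequality then excludes every wrong column, and no isometry estimate for projected matrices is needed. Their two theorems on general perturbations follow as consequences.

## 1 Introduction

A basic task in compressive sensing is to find the support of a signal $x\in\mathbb R^n$ with at most $K$ nonzero entries from

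$$y=\Phi x+e, \tag{1.1}$$

where $\Phi\in\mathbb R^{m\times n}$ is known and $e$ is noise. The OLS algorithm [3] does this greedily: it repeatedly adds the column that most reduces the least squares error. It is described in Table 1, where $P_S^\perp$ projects onto the orthogonal complement of the columns indexed by $S$. Ties may be broken arbitrarily.

**Table 1: The OLS algorithm**

| Stage | Operation |
|---|---|
| Start | Given $\Phi$ and $y$, set $k=0$, $T^0=\varnothing$, $x^0=0$, $r^0=y$. |
| Select | Choose $t^{k+1}$ minimizing $\Vert P^\perp_{T^k\cup\{i\}}y\Vert_2$ over $i$, and set $T^{k+1}=T^k\cup\{t^{k+1}\}$. |
| Fit | Let $x^{k+1}$ minimize $\Vert y-\Phi u\Vert_2$ over $u$ supported in $T^{k+1}$, and set $r^{k+1}=y-\Phi x^{k+1}$. |
| Repeat | Increase $k$. Return $T^k$ if the stopping rule holds, and otherwise select again. |

**Definition 1.1** ([2]) The restricted isometry constant $\delta_K$ of $\Phi$ is the least $\delta\ge 0$ for which

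$$\big|\,\|\Phi u\|_2^2-\|u\|_2^2\,\big|\le\delta\|u\|_2^2 \tag{1.2}$$

whenever $u$ has at most $K$ nonzero entries.

Mo [10] showed that $\delta_{K+1}<1/\sqrt{K+1}$ suffices for Orthogonal Matching Pursuit (OMP) without noise. His method was extended to noisy OMP in [16], to noiseless OLS in [15], and to noisy OLS by Geng, Chen, and Ge [6, Theorem 3.1]. This last theorem is our subject. Kim, Wang, and Shim [8] found the optimal noiseless threshold for matrices with unit columns. As we recall it, their journal article [9] also treats noise, but our comparisons are with the preprint [8] only.

The obstacle particular to OLS is that it ranks columns by the quotient $|\langle\Phi_i,r^k\rangle|/\|P_{T^k}^\perp\Phi_i\|_2$, which is not convex in $\Phi_i$. The proofs in [6, 8, 15] control this quotient through isometry estimates for the projected matrix $P_{T^k}^\perp\Phi$.

A second line of work starts from Tropp's exact recovery condition [14], which Cai and Wang [1] applied to noisy OMP. Soussen, Gribonval, Idier, and Herzet [13] proved that it suffices for noiseless OLS. They attach a version of the condition to each iteration and prove monotonicity through a recursion. Hashemi and Vikalo [7] studied noisy OLS assuming these iteration-dependent conditions. We follow this second line, but a seminorm lets us work with the original columns throughout.

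Following [4], the paper [6] also considers two models in which the matrix is perturbed, $\widehat\Phi=\Phi+E$:

$$\widehat y=\Phi x+e,\quad\text{with OLS given }\widehat\Phi\text{ and }\widehat y; \tag{1.3}$$

$$\widehat y=\widehat\Phi x+e,\quad\text{with OLS given }\Phi\text{ and }\widehat y. \tag{1.4}$$

The contributions of this note are the following.

(i) We express the OLS selection through a seminorm (Lemma 2.1). To our knowledge this device is new.

(ii) We use it to prove [6, Theorem 3.1] at full strength, from the definitions alone (Theorem 3.1). The complete argument consists of Lemmas 2.1 and 2.2 and the two steps in the proof of that theorem.

(iii) We deduce the results of [6] for (1.3) and (1.4) without analyzing the algorithm again (Theorem 3.4).

## 2 Notation and Preliminaries

Let $K\ge1$. We write $\Phi_i$ for the $i$-th column of $\Phi$, $\Phi_S$ for the submatrix with columns indexed by $S$, and $\Phi'$ for the transpose. The orthogonal projection onto $\operatorname{span}(\Phi_S)$ is $P_S$, and $P_S^\perp=I-P_S$. Thus $r^k=P_{T^k}^\perp y$. The vector $x_S\in\mathbb R^n$ agrees with $x$ on $S$ and vanishes elsewhere.

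The first lemma removes the quotient from the selection rule.

**Lemma 2.1** *Let $\Phi$ have unit columns. At any iteration of OLS, write $S=T^k$, $r=r^k$, $j=t^{k+1}$, and $\rho=\|P_{S\cup\{j\}}r\|_2$. Then*

$$N(v)=\big(\rho^2\|P_Sv\|_2^2+\langle v,r\rangle^2\big)^{1/2}$$

*is a seminorm on $\mathbb R^m$, and for every index $i$,*

$$|\langle\Phi_i,r\rangle|\le N(\Phi_i)\le N(\Phi_j)=\rho. \tag{2.1}$$

**Proof** $N(v)$ is the Euclidean length of $(\rho P_Sv,\langle v,r\rangle)$, which is linear in $v$. So $N$ is a seminorm and the first inequality holds.

Put $d_i=\|P_{S\cup\{i\}}r\|_2$. Since $\|P_{S\cup\{i\}}^\perp y\|_2^2=\|r\|_2^2-d_i^2$, the selection rule gives $d_i\le d_j=\rho$. The space $\operatorname{span}(\Phi_{S\cup\{i\}})$ is the orthogonal sum of $\operatorname{span}(\Phi_S)$ and $\mathbb R\,P_S^\perp\Phi_i$, and $r$ is orthogonal to the first summand. Hence $|\langle\Phi_i,r\rangle|=d_i\|P_S^\perp\Phi_i\|_2$, and

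$$N(\Phi_i)^2=\rho^2\|P_S\Phi_i\|_2^2+d_i^2\|P_S^\perp\Phi_i\|_2^2\le\rho^2,$$

with equality for $i=j$. ∎

The second lemma does not involve the algorithm.

**Lemma 2.2** *Suppose $\delta=\delta_{K+1}<1/\sqrt{K+1}$, $|T|\le K$, and $j\notin T$. If $P_T\Phi_j=\Phi_Tc$, then $\|c\|_1\le\sqrt{K+1}\,\delta$.*

**Proof** Let $U=T\cup\{j\}$, and let $u\in\mathbb R^U$ equal $-c$ on $T$ and $1$ at $j$. The vector $\Phi_Uu=P_T^\perp\Phi_j$ is orthogonal to the columns of $\Phi_T$, so $(\Phi_U'\Phi_U-I)u$ equals $c$ on $T$. By (1.2), the symmetric matrix $\Phi_U'\Phi_U-I$ has norm at most $\delta$. Therefore $\|c\|_2^2\le\delta^2(1+\|c\|_2^2)$, and

$$\|c\|_1^2\le K\|c\|_2^2\le\frac{K\delta^2}{1-\delta^2}\le(K+1)\delta^2. \qquad ∎$$

**Remark 2.3** The formula for $d_i$ in Lemma 2.1 is classical [12]. The inequality $\|c\|_1<1$ is Tropp's condition [14]. As noted in [13], it follows indirectly from any isometry condition that guarantees the success of OMP. The direct computation in Lemma 2.2 is modeled on Foucart's treatment of the least squares step in [5].

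## 3 Main Results

We begin with the main theorem of [6].

**Theorem 3.1** ([6, Theorem 3.1]) *In (1.1), let $x\neq0$ have support $T$ with $|T|\le K$, and let $\|e\|_2\le\eta$. Assume that $\Phi$ has unit columns, that*

$$\delta_{K+1}<\frac1{\sqrt{K+1}}, \tag{3.1}$$

*and that*

$$\min_{i\in T}|x_i|>\frac{2\eta}{\sqrt{1-\delta_{K+1}}\,\big(1-\sqrt{K+1}\,\delta_{K+1}\big)}. \tag{3.2}$$

*Then OLS with the stopping rule $\|r^k\|_2\le\eta$ runs for exactly $|T|$ iterations and returns $T$.*

**Proof** Write

$$\delta=\delta_{K+1},\qquad \theta=\sqrt{K+1}\,\delta<1,\qquad \sigma=\sqrt{1-\delta},\qquad t_0=\min_{i\in T}|x_i|.$$

Suppose that $S=T^k$ is a proper subset of $T$, as it is for $k=0$. Take $r,j,\rho,N$ from Lemma 2.1. The error $z=x-x^k$ is supported in $T$, agrees with $x$ on $T\setminus S$, and satisfies $r=\Phi z+e$.

*Step 1: $\rho>\eta/(1-\theta)$.* The residual is orthogonal to the columns of $\Phi_S$, and $|x_i|\le x_i^2/t_0$ for $i\in T$. So (2.1) gives

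$$\|\Phi z\|_2^2=\sum_{i\in T\setminus S}x_i\langle\Phi_i,r\rangle-\langle\Phi z,e\rangle\le\frac{\rho}{t_0}\|z\|_2^2+\eta\|\Phi z\|_2 .$$

Multiply by $\sigma t_0/\|\Phi z\|_2^2$ and use $\|\Phi z\|_2\ge\sigma\|z\|_2\ge\sigma t_0>0$ to get

$$\sigma t_0\le\rho/\sigma+\eta. \tag{3.3}$$

On $[0,3/4]$, the convex function $(1-s)^{-1/2}$ lies below its chord $1+4s/3$. Since $\delta<1/\sqrt2<3/4$ and $4/3<\sqrt{K+1}$, we have $1/\sigma\le1+\theta$. Now (3.3) and (3.2) yield

$$(1+\theta)\rho\ge\sigma t_0-\eta>\frac{2\eta}{1-\theta}-\eta=(1+\theta)\frac{\eta}{1-\theta}.$$

*Step 2: $j\in T$.* Otherwise, write $\Phi_j=\Phi_Tc+w$ with $w=P_T^\perp\Phi_j$. Then $\|w\|_2\le1$, $P_Sw=0$, and $\langle w,\Phi z\rangle=0$, so $N(w)=|\langle w,e\rangle|\le\eta$. By the triangle inequality and Lemmas 2.1 and 2.2,

$$\rho=N(\Phi_j)\le\sum_{i\in T}|c_i|\,N(\Phi_i)+N(w)\le\theta\rho+\eta. \tag{3.4}$$

This contradicts Step 1.

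Step 1 also gives $\|r\|_2\ge\rho>\eta$, so OLS does not stop at $S$. Moreover $j\notin S$, because $\rho>0$ while $P_Sr=0$. By induction, OLS reaches $T$ after $|T|$ iterations. Its residual is then $P_T^\perp e$, of norm at most $\eta$, and it stops. ∎

**Remark 3.2** Besides the selection formula, the proof in [6] uses:

- the restricted isometry property of projected matrices (its Lemma 2.3);
- a sharp lower bound for $\|P_S^\perp\Phi_i\|_2$ (its Lemma 2.4) and a further inequality, both imported from [15];
- a parametrized form of Mo's identity (its Lemma 2.7);
- a separate argument against early stopping.

None of these is needed above. The noiseless proof in [8] avoids Mo's identity, but retains the projected isometry property and treats three ranges of $K$ separately.

Estimates like (3.3) are standard; compare [1, 7]. Step 2 is Tropp's argument for OMP with $N(v)$ in place of $|\langle v,r\rangle|$. This substitution is the simplification, and it also makes the recursion of [13] unnecessary.

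**Remark 3.3** The argument proves more. Let $\Phi$ have unit columns, and let $\sigma>0$ and $0\le\theta<1$ be any numbers such that $\|\Phi_Tu\|_2\ge\sigma\|u\|_2$ for all $u$, and $\|c\|_1\le\theta$ whenever $P_T\Phi_j=\Phi_Tc$ with $j\notin T$. The derivations of (3.3) and (3.4) are unchanged. So the conclusion of Theorem 3.1 holds provided that

$$t_0>\frac\eta\sigma+\frac{\eta}{\sigma^2(1-\theta)}.$$

For $\eta=0$, this gives the sufficiency of Tropp's condition for OLS, first proved in [13, Theorem 2].

We turn to the perturbed models. Let $x\ne0$ be arbitrary, let $T$ be the support of a best $K$-term approximation of $x$, and put

$$t_0=\min_{i\in T}|x_i|,\qquad \beta=\frac{\|x_{T^c}\|_2}{\|x_T\|_2},\qquad \gamma=\frac{\|x_{T^c}\|_1}{\sqrt K\,\|x_T\|_2}.$$

Write $\|B\|^{(K)}$ for the largest spectral norm of a submatrix of $B$ with at most $K$ columns. Assume that $\|E\|^{(K)}\le\epsilon\|\Phi\|^{(K)}$ with $0\le\epsilon<1$.

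**Theorem 3.4** ([6, Theorems 3.3 and 3.7]) *Let $B$ be the matrix that generates $\widehat y$, let $A$ be the matrix given to OLS, and suppose $\|e\|_2\le\kappa\|Bx\|_2$ with $\kappa\geq0$. Set*

$$\epsilon_0=\begin{cases}\dfrac{1.31}{1-\epsilon}\big(\epsilon+\kappa+(1+\kappa)(\beta+\gamma)\big)\|x_T\|_2&\text{for (1.3)},\\[3mm] 1.31\big(\epsilon+\kappa+\epsilon\kappa+(1+\kappa)(1+\epsilon)(\beta+\gamma)\big)\|x_T\|_2&\text{for (1.4)}.\end{cases}$$

*If $A$ has unit columns and its restricted isometry constant $\delta$ of order $K+1$ satisfies*

$$\delta<\frac1{\sqrt{K+1}}-\Big(\frac{\sqrt2\,\epsilon_0}{\sqrt{K+1}\,t_0}\Big)^{1/2}, \tag{3.5}$$

*then the first $|T|$ iterations of OLS select exactly $T$.*

**Proof** We have $\widehat y=Ax_T+f$, where $f=(B-A)x_T+Bx_{T^c}+e$ and $B-A=\pm E$. We first show that $\|f\|_2\le\epsilon_0$.

The tail is handled by the bound of [11, Proposition 3.5], which we reprove. Sort the entries of $x_{T^c}$ by decreasing magnitude and split them into consecutive blocks $v_0,v_1,\dots$ of size $K$, the last possibly shorter. Then $\|v_l\|_2\le\|v_{l-1}\|_1/\sqrt K$ for $l\ge1$, and so

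$$\|Bx_{T^c}\|_2\le\|B\|^{(K)}\sum_l\|v_l\|_2\le\|B\|^{(K)}(\beta+\gamma)\|x_T\|_2 .$$

Since $\|e\|_2\le\kappa(\|Bx_T\|_2+\|Bx_{T^c}\|_2)$, it follows that

$$\|f\|_2\le\Big(\epsilon\|\Phi\|^{(K)}+\big(\kappa+(1+\kappa)(\beta+\gamma)\big)\|B\|^{(K)}\Big)\|x_T\|_2 .$$

As $\delta<1/\sqrt2$, we have $\|A\|^{(K)}\le\sqrt{1+\delta}<1.31$. In (1.3), $B=\Phi=A-E$, so $\|\Phi\|^{(K)}\le1.31/(1-\epsilon)$. In (1.4), $\Phi=A$ and $\|B\|^{(K)}\le1.31(1+\epsilon)$. In both cases $\|f\|_2\le\epsilon_0$.

Finally, put $\theta=\sqrt{K+1}\,\delta$. Condition (3.5) gives $\theta<1$ and

$$t_0>\frac{\sqrt{2(K+1)}\,\epsilon_0}{(1-\theta)^2}\ge\frac{2\epsilon_0}{\sqrt{1-\delta}\,(1-\theta)},$$

where we used $K\ge1$ and $1-\theta\le1-\delta\le\sqrt{1-\delta}$. Theorem 3.1 now applies to $A$, $x_T$, and $f$, with $\eta=\epsilon_0$. ∎
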